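\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\textnormal{\textsc{opt}}}
\newcommand{\Unit}{\textnormal{\textsc{smc-Unit}}}

\title{Unit Jobs with Bipartite Machine Conflicts:\\ A Short Proof via Machine Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit makespan minimization with machine conflicts. Every job begins and ends with a blocking time, and machines that are adjacent in a conflict graph may not be blocked simultaneously. Buchem, Kleist and Schmidt genannt Waldschmidt proved that for unit jobs and bipartite conflict graphs, an optimal schedule can be computed in time polynomial in the size of the graph and the logarithm of the number of jobs. Their proof uses star forests, alternating paths, three kinds of colorings and a table of short schedules.

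We give a short proof of the full theorem that needs none of these. In this setting, machines can execute $x_v$ jobs each by time $T$ if and only if $3x_u\le T$ for every machine $u$ and $3x_u+x_v\le T$ for all adjacent $u,v$. The largest total number of jobs is therefore the independence number of a bipartite graph, and one subtraction step reduces all deadlines to $T\le 17$.
\end{abstract}

\section{Introduction}

Machines often share the equipment that loads and unloads them. Two such machines can work side by side, but they cannot be served at the same moment. A scheduler then has to decide both how much work each machine receives and when this work is done. Buchem, Kleist and Schmidt genannt Waldschmidt~\cite{BKS} model this situation by a conflict graph on the machines. We show that for unit jobs on bipartite graphs the second decision follows from the first by an explicit formula. This leads to a short proof of their main theorem.

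\paragraph{The problem.}
Let $G=(V,E)$ be a graph on $m\ge1$ machines. A job consists of a first \emph{blocking time}, a \emph{processing time} and a second \emph{blocking time}, which are executed in this order on one machine without interruption. A \emph{schedule} $\Pi$ gives each job a machine and a real starting time $s\ge0$ such that
\begin{itemize}
\item jobs on the same machine do not overlap, and
\item blocking times on adjacent machines do not overlap.
\end{itemize}
Intervals that share only an endpoint do not count as overlapping. The \emph{makespan} $\|\Pi\|$ is the latest completion time, or $0$ if there is no job, and $\OPT$ is its minimum value. All three parts of a \emph{unit job} have length~$1$. Thus a unit job started at $s$ occupies its machine during $(s,s+3)$ and blocks it during $(s,s+1)$ and $(s+2,s+3)$. The instance with $n$ unit jobs is denoted by $\Unit(G,n)$.

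As in~\cite{BKS}, we aim for a running time polynomial in the size of $G$ and $\log n$, so the output has to be compact. We describe the starting times on each machine by at most two arithmetic progressions.

\subsection{Our Contribution and Organization}

In Section~\ref{sec:unit}, we reprove that $\Unit$ can be solved in polynomial time on every bipartite graph (Theorem~\ref{thm:main}). The main new ingredient is an exact description of the possible machine loads by linear inequalities (Lemma~\ref{lem:loads}). Once it is available, the rest of the proof deals only with integer vectors. The only outside result we use is that maximum independent sets of bipartite graphs can be computed efficiently. Fractional starting times, isolated machines and disconnected graphs need no separate treatment.

Section~\ref{sec:identical} is independent of this proof. There we derive, by averaging, the complementary result of~\cite{BKS}: on general graphs, identical jobs with fixed positive parameters admit no $O(m^{1-\varepsilon})$-approximation unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

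\subsection{Related Work}

\emph{Scheduling with machine conflicts} was introduced in~\cite{BKS}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of. That proof first solves the problem on stars and builds a spanning star forest from a maximum matching. It then removes two types of alternating paths and derives so-called I-, II- and III-colorings. Using a table of the makespans up to~$20$ for four classes of stars, it shows that the schedules of the stars fit together.

We keep two ideas from that work. First, our schedules combine staggered jobs in windows of length~$4$ with jobs that run back to back; these correspond to the B- and A-patterns of~\cite{BKS}. Second, long schedules are reduced to short ones in~\cite{BKS} by blocks of length~$12$ in which each machine executes $0$, $3$ or $4$ jobs. There, such a block comes from a III-coloring. Here it is read off directly from the loads (Lemma~\ref{lem:long}).

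\medskip
\emph{Integer programs with two variables per inequality} are called monotone if the two coefficients in each inequality have opposite signs. Hochbaum and Naor~\cite{HN} solve bounded monotone programs in pseudo-polynomial time, using a graph with one vertex for each variable and value. Our inequalities become monotone when the variables on one side of $G$ are negated. Lemma~\ref{lem:short} is an instance of their idea, which we prove directly.

\medskip
\emph{Scheduling with a common server} for loading and unloading corresponds to a complete conflict graph. Hasani and Werner~\cite{HW} show strong NP-hardness for unit blocking times and arbitrary processing times when $m$ is part of the input. Conflicts between jobs, as opposed to machines, lead to different problems; see Even et al.~\cite{EHKR}.

\section{Unit Jobs on Bipartite Graphs}\label{sec:unit}

In this section, all jobs are unit jobs and $G$ is bipartite. We fix a side $\sigma_v\in\{0,1\}$ for each machine $v$ such that adjacent machines have different sides.

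\begin{theorem}[{\cite[Theorem~4.7]{BKS}}]\label{thm:main}
Given a bipartite graph $G$ and a positive integer $n$, one can compute a schedule of minimum makespan for $\Unit(G,n)$ in time polynomial in the size of $G$ and $\log n$.
\end{theorem}

The proof has three steps. We characterize the possible loads, maximize the total load for short deadlines, and reduce long deadlines to short ones.

\subsection{Machine loads}

\paragraph{Admissible vectors.}
The \emph{load} $x_v$ of a machine $v$ is its number of jobs. For an integer $T\ge0$, we call a vector $x\in\mathbb Z_{\ge0}^V$ \emph{$T$-admissible} if
\begin{align*}
3x_u&\le T &&\text{for all }u\in V,\\
3x_u+x_v&\le T &&\text{for all ordered pairs $(u,v)$ of adjacent machines.}
\end{align*}
We write $|x|:=\sum_v x_v$, and we let $f(T)$ be the maximum of $|x|$ over all $T$-admissible vectors. Note that the sum of a $T$-admissible and a $T'$-admissible vector is $(T+T')$-admissible.

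\begin{lemma}\label{lem:loads}
The load vector of every schedule $\Pi$ is $\lfloor\|\Pi\|\rfloor$-admissible. Conversely, every $T$-admissible vector is the load vector of a schedule with makespan at most $T$, namely the one given by~\eqref{eq:start} below.
\end{lemma}

\begin{proof}
Consider two jobs on adjacent machines whose starting times differ by $d\ge0$. If $d<1$, their first blocking times overlap. If $1<d<3$, the first blocking time of the later job overlaps the second one of the earlier job. If $d=1$ or $d\ge3$, there is no conflict.

Now let $u,v$ be adjacent, and take a job of $\Pi$ that starts on $v$ at time $s$. A job on $u$ that overlaps it must start at $s-1$ or $s+1$. There is at most one such job, and the overlap has length~$2$. Hence $u$ is idle for at least one time unit during each of the $x_v$ jobs of $v$. As $u$ is busy for $3x_u$ time units, we get $3x_u+x_v\le\|\Pi\|$. Clearly, $3x_u\le\|\Pi\|$ holds for every machine. The left-hand sides are integers, so the first statement follows.

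For the converse, let $x$ be $T$-admissible. Let $y_v$ be the largest load of a neighbor of $v$, with $y_v:=0$ if $v$ is isolated. For $k=1,\dots,x_v$, start the $k$th job of $v$ at time
\begin{equation}\label{eq:start}
S(v,k):=\begin{cases}
4(k-1)+\sigma_v&\text{if }k\le y_v,\\
3(k-1)+y_v&\text{if }k>y_v.
\end{cases}
\end{equation}
For $k\le y_v$, the job lies in the window $[4k-4,4k]$. Any further jobs run back to back from time $4y_v$ on. Hence the jobs of $v$ do not overlap, and in both cases the $k$th job ends by time $3k+y_v\le3x_v+y_v\le T$.

Finally, let $u,v$ be adjacent with $x_v\le x_u$. Then $x_v\le y_u$ and $x_v\le x_u\le y_v$. For every $k\le x_v$, the $k$th jobs of $u$ and $v$ therefore both lie in the $k$th window and start exactly one time unit apart. The other jobs of $u$ start at time $4x_v$ or later, when $v$ has finished. Thus there is no conflict.
\end{proof}

For example, consider a single edge with $(x_u,x_v)=(4,2)$ and $\sigma_u=0$. The starting times are $0,4,8,11$ on $u$ and $1,5$ on $v$, and the makespan is $14=3x_u+x_v$.

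Since surplus jobs can be deleted from a schedule, Lemma~\ref{lem:loads} gives
\begin{equation}\label{eq:opt}
\OPT=\min\{T\in\mathbb Z_{\ge0}: f(T)\ge n\}.
\end{equation}

\subsection{Short deadlines}

We use the following classical consequence of K\H{o}nig's theorem~\cite{K} and bipartite matching~\cite{HK}: a maximum independent set of a bipartite graph can be computed in polynomial time.

\begin{lemma}\label{lem:short}
A $T$-admissible vector $x$ with $|x|=f(T)$ can be computed in time polynomial in the size of $G$ and $T$.
\end{lemma}

\begin{proof}
Let $G_T$ be the graph on $V\times\{1,\dots,\lfloor T/3\rfloor\}$ in which $(u,k)$ and $(v,\ell)$ are adjacent if and only if $uv\in E$ and $\max\{3k+\ell,\,3\ell+k\}>T$. It is bipartite, as we can put $(v,k)$ on side $\sigma_v$.

If $x$ is $T$-admissible, then $\{(v,k):1\le k\le x_v\}$ is an independent set of size $|x|$. So a maximum independent set $I$ of $G_T$ has at least $f(T)$ elements. Compute such a set, and let $x_v$ be the largest $k$ with $(v,k)\in I$, or $0$ if there is none. Then $3x_v\le T$ for all $v$, which also gives the inequalities of every edge with an endpoint of load~$0$. The inequalities of the other edges hold because $I$ is independent. Hence $x$ is $T$-admissible, and $|x|\ge|I|\ge f(T)$.
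\end{proof}

\subsection{Long deadlines}

The two lemmas already give a running time polynomial in the size of $G$ and $n$. The following recurrence replaces $n$ by $\log n$.

\begin{lemma}\label{lem:long}
For every integer $T\ge18$, we have $f(T)=f(T-12)+f(12)$.
\end{lemma}

\begin{proof}
Adding admissible vectors shows that $f(T)\ge f(T-12)+f(12)$.

For the other direction, let $x$ be $T$-admissible. Write $T=3K+b$ with $b\in\{0,1,2\}$. All loads are at most $K$, and $K\ge6$ implies $b\le K-4$. Let $X$ be the (possibly empty) set of machines of load $K$, and let $N$ be the set of machines with a neighbor in $X$. Loads in $N$ are at most $T-3K=b$, so $X$ and $N$ are disjoint. Define
\[
z_v:=\begin{cases}4&\text{if }v\in X,\\ 0&\text{if }v\in N,\\ 3&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad x'_v:=\max\{0,\,x_v-z_v\}.
\]
The vector $z$ is $12$-admissible, because an entry $4$ is adjacent only to entries $0$.

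We claim that $x'$ is $(T-12)$-admissible. We have $x'_v\le K-4$ for every $v$, since $x_v=K$ on $X$, $x_v\le b$ on $N$, and $x_v\le K-1$ elsewhere. In particular, $3x'_v\le T-12$. Now let $u,v$ be adjacent. If $\min\{x'_u,x'_v\}\le b$, then
\[
3x'_u+x'_v\le3\max\{x'_u,x'_v\}+\min\{x'_u,x'_v\}\le3(K-4)+b=T-12.
\]
Otherwise neither machine is in $N$, and as they are adjacent, neither is in $X$. Since $x'_u,x'_v>0$, both loads have dropped by exactly~$3$. So $3x'_u+x'_v=3x_u+x_v-12\le T-12$.

This proves the claim, and we conclude that $|x|\le|x'|+|z|\le f(T-12)+f(12)$.
\end{proof}

\subsection{Computing an optimal schedule}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $r=0,\dots,17$, use Lemma~\ref{lem:short} to compute an $r$-admissible vector $x^{(r)}$ with $|x^{(r)}|=f(r)$. Note that $f(12)\ge3m>0$, and set
\[
h_r:=\max\left\{0,\left\lceil\frac{n-f(r)}{f(12)}\right\rceil\right\}.
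\]
The vector $x^{(r)}+h_rx^{(12)}$ is $(r+12h_r)$-admissible, and its entries sum to at least $n$. By~\eqref{eq:opt}, we have $\OPT\le r+12h_r$ for each $r$.

Conversely, start with the integer $\OPT$ and subtract $12$ as long as the current value is at least $18$. This gives $\OPT=r+12h$ with $0\le r\le17$ and $h\ge0$, where $f(r)+hf(12)=f(\OPT)\ge n$ by Lemma~\ref{lem:long}. Hence $h\ge h_r$, and so
\[
\OPT=\min_{0\le r\le17}\,(r+12h_r).
\]

Choose $r$ attaining the minimum. In one pass over the machines, lower the entries of $x^{(r)}+h_rx^{(12)}$ to non-negative integers with sum $n$; this preserves admissibility. Then~\eqref{eq:start} describes an optimal schedule by at most two arithmetic progressions per machine.

The algorithm computes a constant number of maximum independent sets in bipartite graphs with at most $5m$ vertices. Apart from that, it needs $O(m+|E|)$ arithmetic operations on integers with $O(\log(n+m))$ bits.
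\end{proof}

\section{Identical Jobs on General Graphs}\label{sec:identical}

The next theorem explains why the conflict graph has to be restricted. Its proof in~\cite{BKS} treats long and short blocking times separately, the latter via induced $c$-colorable subgraphs. It is enough to look at the first blocking times. We use the theorem of Zuckerman~\cite{Z} that for every $\delta>0$, it is NP-hard to approximate the independence number of an $m$-vertex graph within a factor of $m^{1-\delta}$.

\begin{theorem}[{\cite[Theorem~3.5]{BKS}}]\label{thm:hard}
Fix $0<\varepsilon<1$, and let all jobs have the same fixed blocking times $b_1,b_2>0$ and processing time $p>0$. If the minimum makespan on general graphs has an $O(m^{1-\varepsilon})$-approximation algorithm with running time polynomial in $m$ and $n$, then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Let $G$ have independence number $\alpha$, put $q:=b_1+p+b_2$, and take $n:=m$ jobs. Using only the machines of a maximum independent set shows that $\OPT\le q\lceil m/\alpha\rceil\le2qm/\alpha$.

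Let $\Pi$ be a $\rho$-approximate schedule. Its $m$ first blocking times, taken as open intervals, have total length $mb_1$ and lie in $[0,\|\Pi\|]$. Hence some point belongs to at least
\[
\frac{mb_1}{\|\Pi\|}\ge\frac{b_1}{2q\rho}\cdot\alpha
\]
of them, and we find such a point by sorting the endpoints. The corresponding machines are distinct and pairwise non-adjacent. For $\rho=O(m^{1-\varepsilon})$, this approximates $\alpha$ within $m^{1-\varepsilon/2}$ once $m$ exceeds a constant. Smaller graphs are solved by enumeration.
\end{proof}

\section{Conclusion}

For unit jobs on a bipartite conflict graph, given loads can be scheduled by a deadline as soon as this is possible for each machine and each edge separately. This makes the decomposition into stars unnecessary and reduces the problem to a constant number of bipartite independent set computations. It would be interesting to know for which other identical jobs the same approach gives a running time polynomial in $\log n$ on bipartite graphs.

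\end{document}
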